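# The Exact Convergence Threshold of the Robust Learning Rate in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust learning rate (RLR) of Ozdayi, Kantarcioglu and Gel defends federated learning against backdoors by reversing the server's step in every dimension where the sign vote of the $n$ agents has margin below a threshold $\theta$. Its convergence bound assumes that reversals have probability below $1/4$, and contains an error term that does not vanish. We find the exact threshold for convergence when the agents share an objective. For each of three noise classes, we give an explicit constant $\gamma(n,\theta)$. If $\gamma>0$, RLR converges at the rate $O(1/\sqrt{nT})$, with no error floor and no assumption on the reversal probability. If $\gamma<0$, it can diverge. The critical threshold is asymptotically $1.123\sqrt n$ for symmetric unimodal noise and $1.538\sqrt n$ for weighted symmetric gradients. For arbitrary objectives and noise, we allow any reversal probability $p<1/2$ and show that the worst-case floor is exactly $\frac{4p(1-p)}{(1-2p)^2}\frac{\sigma^2}{n}$. Finally, we determine the floor up to constants for large thresholds, with heterogeneous data and corrupt agents.

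## 1 Introduction

In *federated learning* (FL) (McMahan et al. 2017), a server builds a model from updates that agents compute on private data. The server cannot inspect those data, so a corrupt agent can use its updates to plant a *backdoor* (Bagdasaryan et al. 2020). Ozdayi, Kantarcioglu and Gel (2021) proposed a simple defense, the *robust learning rate* (RLR). The server takes a vote on the sign of each coordinate, and negates its learning rate when the margin is below $\theta$. The rule continues to appear as a component of newer defenses (Tabassum and Wu 2026).

To our knowledge, the only convergence rate stated for RLR is the one in the original paper. It has an error floor, so it does not give convergence to stationarity. It also assumes that reversals have probability below $1/4$. Near a stationary point the votes resemble fair coins, and at the thresholds of that paper's main experiments, fair coins cause a reversal about 70% of the time.

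In this work, we analyze the unmodified rule while accounting for the dependence between the vote and the step that it multiplies. When the agents share an objective, this dependence helps: RLR can converge even though most of its steps are reversed. We compute the threshold at which convergence is lost, for every number of agents (Theorem 1). When the objectives differ, the dependence creates a bias, whose worst case we compute exactly under the original assumption on reversals (Theorem 2). We then give matching upper and lower bounds for large thresholds in the presence of corrupt agents (Theorem 3).

Section 2 describes the setting and earlier work. Section 3 states our results, and Section 4 evaluates the threshold numerically. Section 5 discusses scope, and Section 6 concludes. All proofs are in the Appendix.

## 2 Background

**Federated Learning.** There are $n$ honest agents, who wish to minimize $f=\frac1n\sum_{k=1}^n f_k$ over $\mathbb R^d$, where $f\ge f^*>-\infty$. In round $t$, agent $k$ reports a stochastic gradient $g_t^k$ of $f_k$ at the current model $w_t$. We write $\bar g_t=\frac1n\sum_k g_t^k$. As in the proof of Ozdayi et al., agents have equal weights and take one local step per round. For a deterministic starting point $w_0$, put
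$$F_0=f(w_0)-f^*,\qquad G_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(w_t)\|^2 .$$
The *error floor* is $\limsup_{\eta\to0}\limsup_{T\to\infty}G_T$, where $\eta>0$ is the server's learning rate.

**Robust Aggregation Methods.** RLR builds on signSGD with majority vote, which Bernstein et al. (2019) analyze under symmetric unimodal noise. Safaryan and Richtárik (2021) replace that assumption with the requirement that each sign is correct more often than not. Paz, Danjou and El Mhamdi (2026) compute the exact robustness coefficient of majority vote, and Chen et al. (2020) show that sign and median methods have a floor on heterogeneous data. These results do not apply to RLR, which multiplies the *mean* gradient by a function of the *absolute* vote.

Closer to RLR is the AND-mask (Parascandolo et al. 2021), which zeroes coordinates with low agreement. Wang et al. (2024) combine it with a trimmed mean to mitigate backdoors. Tenison et al. (2023) use a soft mask, and prove convergence in a model where the mask is independent of the gradients. These masks are nonnegative, so they never reverse a step.

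For RLR itself, Theorem 1 of Ozdayi et al. (2021) states the bound
$$\frac{2F_0}{\eta T}+L^2M^2+\frac{L\eta\sigma^2}{n}\tag{1}$$
on the average squared gradient norm. Here $L$ and $\sigma^2$ are the smoothness and variance constants defined below, and $M$ bounds the expected norms of the local models. The theorem assumes a reversal probability at most $p<1/4$, a step size at most $(1-p)/L$, and unimodal gradient components with the weighted symmetry of Wolfe (1974). The last condition is presented as including the noise model of Bernstein et al.

## 3 Robust Learning Rate

**The Update Rule.** For $\theta\in\{1,\dots,n\}$, RLR performs
$$w_{t+1}=w_t-\eta\, s_t\odot\bar g_t,\qquad s_{t,i}=\begin{cases}+1&\text{if }\big|\sum_k\operatorname{sgn}g^k_{t,i}\big|\ge\theta,\\-1&\text{otherwise,}\end{cases}\tag{2}$$
where $\odot$ denotes the coordinate-wise product.

**Vote vs Step.** Consider a coordinate in which the true gradient is $\mu>0$. The expected direction is
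$$\mathbb E[s\bar g]=\mu\,\mathbb Es+\operatorname{Cov}(s,\bar g).$$
The first term is negative once reversals have probability above $1/2$. However, if all agents lean toward the correct sign, then a decisive vote is more likely to be positive than negative, and a positive vote tends to accompany a large $\bar g$. For small $\mu$, the covariance can have the same order as the first term. The threshold for convergence is set by the balance of the two.

**Convergence Rate.** We use three standard assumptions throughout. We write $\mathbb E_t$ and $\Pr_t$ for conditioning on the rounds before $t$.

**Assumption 1.** Each $\nabla f_k$ is $L$-Lipschitz.

**Assumption 2.** $\mathbb E_t g_t^k=\nabla f_k(w_t)$ and $\mathbb E_t\|g_t^k-\nabla f_k(w_t)\|^2\le\sigma^2$.

**Assumption 3.** Given the past, $g_t^1,\dots,g_t^n$ are independent.

We consider three conditions on a real random variable $X$ with mean $\mu\ne0$.

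- **(W)** *Weighted symmetric:* $\Pr(X=0)=0$, and there is $c>0$ with $\Pr(X\ge x)=c\Pr(X\le -x)$ for all $x>0$.
- **(U)** *Symmetric unimodal:* $X-\mu$ is symmetric and unimodal, possibly identically zero.
- **(S)** *Sign consistent:* $\Pr(X=0)=0$ and $\mu\,\mathbb E\operatorname{sgn}X\ge0$.

The gradients are *of type* W, U or S if, given the past, every component $g^k_{t,i}$ with nonzero mean satisfies that condition. The laws may differ between agents, coordinates and rounds. Type W is the symmetry condition of Ozdayi et al., without unimodality and without an atom at zero. Type U is the model of Bernstein et al. Type S contains both, and is a non-strict form of the condition of Safaryan and Richtárik.

Let $B$ be a sum of $n$ independent uniform signs, and define
$$\alpha=\Pr(|B|<\theta),\qquad \beta=\frac1n\,\mathbb E\big[B^2\,\mathbf 1\{|B|<\theta\}\big],$$
$$\gamma_W=1-2\beta,\qquad \gamma_U=1-\alpha-\beta,\qquad \gamma_S=1-2\alpha .$$

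**Theorem 1 (Exact Threshold).** *Fix a type and let $\gamma$ be its constant. Consider instances of that type that satisfy Assumptions 1–3 and $f_1=\dots=f_n$.*

*(a) If $\gamma>0$, then for every such instance and every $\eta\le\gamma/L$,*
$$G_T\le\frac1\gamma\left(\frac{2F_0}{\eta T}+\frac{L\eta\sigma^2}{n}\right).\tag{3}$$
*In particular, $\eta=\min\{\gamma/L,\sqrt{2nF_0/(L\sigma^2T)}\}$ gives*
$$G_T\le \frac{2LF_0}{\gamma^2T}+\frac2\gamma\sqrt{\frac{2LF_0\sigma^2}{nT}} .$$

*(b) If $\gamma<0$ and $\sigma>0$, there are a one-dimensional convex instance, a starting point and a number $\mu>0$ with the following property. For every $\eta\le2/L$, with probability at least $1/2$, we have $f'(w_t)=\mu$ for all $t$ and $f(w_t)\to\infty$.*

Up to the constant $\gamma$, part (a) is the usual rate of minibatch SGD (Ghadimi and Lan 2013). Compared with (1), it has no floor, needs no bound on the iterates, and replaces the assumption on reversals with a condition on $n$ and $\theta$ alone.

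Each $\gamma$ is nonincreasing in $\theta$. If $\theta/\sqrt n\to c$, the central limit theorem gives $\alpha\to\Pr(|Z|<c)$ and $\beta\to\mathbb E[Z^2\mathbf 1\{|Z|<c\}]$ for a standard normal $Z$. Solving $\gamma=0$ gives the values below. The first row shows what the hypothesis of (1) permits when the votes are fair.

| Condition | Largest $\theta$ as $n\to\infty$ | Reversal probability $\alpha$ there |
|---|---|---|
| Hypothesis of (1) | $0.319\sqrt n$ | $0.250$ |
| Type S | $0.674\sqrt n$ | $0.500$ |
| Type U | $1.123\sqrt n$ | $0.738$ |
| Type W | $1.538\sqrt n$ | $0.876$ |

**Non-IID Setting.** We next allow arbitrary $f_k$ and noise of arbitrary shape, and retain an assumption on the reversal probability.

**Theorem 2 (Exact Floor).** *Let Assumptions 1–3 hold, and suppose $\Pr_t(s_{t,i}=-1)\le p<1/2$ for all $t$ and $i$.*

*(a) If $\kappa=1-2p-L\eta/2>0$, then*
$$G_T\le\frac{2F_0}{\kappa\eta T}+\frac{4p(1-p)}{\kappa^2}\cdot\frac{\sigma^2}{n}+\frac{L\eta\sigma^2}{\kappa n}.$$

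*(b) For $2\le\theta\le n-2$ and any $L,\sigma>0$ and $p\in(0,1/2)$, there is a convex instance in dimension $n$ satisfying these hypotheses such that, for all $\eta$ and $T$,*
$$G_T\ge\frac{4p(1-p)}{(1-2p)^2}\cdot\frac{\sigma^2}{n}.$$

*(c) If $f_1=\dots=f_n$ and the gradients are of type S, then (3) holds with $\gamma=1-2p$ for all $\eta\le\gamma/L$.*

The floors in (a) and (b) agree, including the constant. They grow without bound as $p\to1/2$, so the range of $p$ is also optimal. Part (a) covers every step size allowed in (1), and its floor decreases with the number of agents and with the batch size. The construction in (b) also shows that (1) cannot hold as stated; see the remark in Appendix A.4.

**Large Thresholds and Corrupt Agents.** Now add $b$ corrupt agents. They see the current honest gradients and send arbitrary vectors of norm at most $M_c$. Their signs enter the vote in (2), and the sum of their vectors, divided by $n$, is added to $\bar g_t$. Averaging over $n+b$ agents instead would only rescale $\eta$. The objective $f$ remains the honest average.

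**Assumption 4.** $\frac1n\sum_k\|\nabla f_k(w)-\nabla f(w)\|^2\le\zeta^2$ for all $w$.

Define
$$\mathcal E=\sigma^2\,\frac{(\theta+b)^2+n}{n^2}+\sigma^{2/3}\zeta^{4/3}+\zeta^2+\frac{b^2M_c^2}{n^2}.$$

**Theorem 3 (Floor for Large Thresholds).** *Consider instances that satisfy Assumptions 1–4 and have honest gradients of type U.*

*(a) If $\theta+b\le(1-\varepsilon)n$ with $\varepsilon>0$, and $\eta\le1/(8L)$, then under every attack*
$$G_T\le\frac{8F_0}{\eta T}+\frac C\varepsilon\,\mathcal E .$$

*(b) If $\max\{b,4\sqrt n\}\le\theta\le n-b$, there are a one-dimensional instance and an attack such that $G_T\ge c\,\mathcal E$ for all $\eta\le 2/L$ and all $T$.*

*Here $c,C>0$ are absolute constants.*

## 4 Numerical Evaluation

Ozdayi et al. report choosing $\theta$ empirically, trading backdoor prevention against validation accuracy. We evaluate the binomial sums $\alpha$ and $\gamma_U$ at their three main configurations, treating all participants as honest. For Federated EMNIST, we round 1% of 3383 agents down to 33.

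| Dataset | $n$ | Chosen $\theta$ | $\alpha$ | $\gamma_U$ at $\theta$ | $\gamma_U$ at $\theta+1$ |
|---|---|---|---|---|---|
| Fashion MNIST | 10 | 4 | 0.656 | 0.180 | −0.430 |
| Federated EMNIST | 33 | 7 | 0.704 | 0.078 | −0.254 |
| CIFAR10 | 40 | 8 | 0.732 | 0.017 | −0.281 |

In each case $\alpha>1/2$, so an analysis that treats the vote as independent of the step would predict ascent near a stationary point. Yet each chosen threshold is exactly the largest one with $\gamma_U>0$. This agreement is only suggestive, since those experiments use several local steps, corrupt agents and, in one case, heterogeneous data.

## 5 Discussion

Ozdayi et al. recommend a threshold larger than the number of corrupt agents. Our results quantify the cost of this choice. With a shared objective and symmetric unimodal noise, a threshold below about $1.123\sqrt n$ creates no floor when no attack takes place. A threshold proportional to $n$ has a worst-case floor of order $\sigma^2$ even without an attack, and so calls for large local batches.

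Theorem 3 characterizes RLR and does not claim that it is an optimal defense. When $b/n$ is small, other methods attain a floor of order $\zeta^2b/n$ (Karimireddy, He and Jaggi 2022; Allouah et al. 2023).

Our theorems concern stationarity of the honest objective, not backdoor accuracy. They do not cover multiple local steps or the boundary case $\gamma=0$. Theorem 3(a) is shown to be tight only in the range of part (b), for fixed $\varepsilon$.

## 6 Conclusion

For a shared objective, the sign of an explicit binomial sum decides whether RLR converges at the rate of SGD or can diverge. For differing objectives, we found the exact floor under bounded reversal probability, and the order of the floor for large thresholds under attack. Extending the exact threshold to multiple local steps is a natural next problem.

## Appendix A: Proofs of the Convergence Rates

### A.1 Preliminaries

We use Khinchin's theorem (see Dharmadhikari and Joag-Dev 1988): a symmetric unimodal variable has the law of $RU$, where $R\ge0$ and $U$ is independent of $R$ and uniform on $[-1,1]$. Its variance is $\mathbb ER^2/3$.

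The first lemma is the standard descent argument.

**Lemma 1.** *Let $w_{t+1}=w_t-\eta v_t$, where*
$$\langle\nabla f(w_t),\mathbb E_tv_t\rangle\ge a\|\nabla f(w_t)\|^2-e,\qquad \mathbb E_t\|v_t\|^2\le a'\|\nabla f(w_t)\|^2+e'.$$
*Then $(a-a'L\eta/2)\,G_T\le F_0/(\eta T)+e+L\eta e'/2$.*

*Proof.* By induction, $w_t$ has a finite second moment. Smoothness gives
$$\mathbb E_tf(w_{t+1})\le f(w_t)-\eta\langle\nabla f(w_t),\mathbb E_tv_t\rangle+\tfrac{L\eta^2}2\mathbb E_t\|v_t\|^2 .$$
Insert the hypotheses, take expectations and sum over $t$. ∎

Without corrupt agents, $\|s_t\odot\bar g_t\|=\|\bar g_t\|$, so we can take $a'=1$ and $e'=\sigma^2/n$.

The second lemma turns one reversed expected step into divergence.

**Lemma 2.** *Let $X_1,\dots,X_n$ be independent real variables with means $\mu_k$ and variances at most $\sigma^2$, and suppose $\mu=\frac1n\sum_k\mu_k>0$. Let $v$ be the direction that RLR computes when the honest agents send the $X_k$ and any corrupt agents send fixed numbers. Suppose $\mathbb Ev<0$.*

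*Then there is a one-dimensional instance with convex $f$ that satisfies Assumptions 1–4 with $\zeta^2=\frac1n\sum_k(\mu_k-\mu)^2$ and has every type shared by the $X_k$. From a suitable $w_0$, for every $\eta\le2/L$, with probability at least $1/2$, we have $f'(w_t)=\mu$ for all $t$ and $f(w_t)\to\infty$. In particular, $G_T\ge\mu^2/2$.*

*Proof.* Let $\lambda=L/\max_k|\mu_k|$ and $h(w)=\max\{-1,\min\{1,\lambda w\}\}$. Set $f_k'=\mu_kh$ and $g_t^k=h(w_t)X_k^{(t)}$, with independent copies in each round. Then $f$ is convex and bounded below. Multiplication by $h\in[-1,1]$ preserves the types, and increases neither variance nor heterogeneity.

Let $v^{(t)}$ be the copy of $v$ computed from the $X_k^{(t)}$. By the strong law, $\sum_{j<t}v^{(j)}\to-\infty$ almost surely. Hence there is $x\ge0$ such that $\sup_t\sum_{j<t}v^{(j)}\le x$ with probability at least $1/2$. Take $w_0=1/\lambda+2x/L$. On that event, induction gives $w_t=w_0-\eta\sum_{j<t}v^{(j)}\ge1/\lambda$ for all $t$, and $w_t\to\infty$. ∎

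### A.2 The Expected Step

Write $\chi(j)=\mathbf 1\{|j|<\theta\}$ and $D(j)=\chi(j-1)-\chi(j+1)$. On the integers, $D$ is odd, and $D(j)\ge0$ for $j\ge0$.

The expectation of any function of independent signs is affine in each of their means. To prove that it is nonnegative for all means in $[0,1]$, it therefore suffices to check means in $\{0,1\}$. We call this *checking the vertices*.

As a first application, let $V$ be any sum of independent signs with nonnegative means. Then
$$\mathbb ED(V)\ge0.\tag{4}$$
Indeed, at a vertex $V=u+B'$, where $u\ge0$ and $B'$ is a sum of uniform signs. For $j\ge0$, symmetry and unimodality of the binomial law give
$$\Pr(V=j)=\Pr(B'=j-u)\ge\Pr(B'=j+u)=\Pr(V=-j),$$
which implies (4).

Part (a) of the next lemma is the familiar unbiasedness of the two-sided sign test. Part (b) is the key inequality.

**Lemma 3.** *Let $\epsilon_1,\dots,\epsilon_n$ be independent signs with means $m_k\in[0,1]$, and let $S=\sum_k\epsilon_k$.*

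*(a) $\mathbb E\chi(S)\le\alpha$.*

*(b) If all $m_k>0$, then $\displaystyle Q:=\frac1n\sum_k\frac{\mathbb E[\epsilon_k\chi(S)]}{m_k}\le\beta$.*

*(c) If $m_1=\dots=m_n=m\downarrow0$, then $\mathbb E\chi(S)\to\alpha$ and $Q\to\beta$.*

*Proof.* (a) By (4), $\partial_{m_k}\mathbb E\chi(S)=-\frac12\mathbb ED(S-\epsilon_k)\le0$. So the maximum is attained when all $m_k=0$.

(b) We prove the two inequalities
$$Q\le\frac{\mathbb E[S\chi(S)]}{\mathbb ES}\le\beta.\tag{5}$$

*First inequality.* Put $y_k=\mathbb E[\epsilon_k\chi(S)]$. We show that the numbers $y_k/m_k$ are ordered in the same way as the $m_k$. Consider two indices, say 1 and 2, and set
$$V=S-\epsilon_1-\epsilon_2,\qquad P_j=\mathbb E\chi(V+j),\qquad q_\pm=\tfrac14(1\pm m_1)(1\pm m_2).$$
Conditioning on $(\epsilon_1,\epsilon_2)$ gives
$$y_1=q_+P_2-q_-P_{-2}+\tfrac{m_1-m_2}2P_0,\qquad y_2=q_+P_2-q_-P_{-2}-\tfrac{m_1-m_2}2P_0 .$$
Since $(m_1+m_2)/2=q_+-q_-$, we obtain
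$$\begin{aligned}m_2y_1-m_1y_2&=(m_1-m_2)\big[q_+(P_0-P_2)+q_-(P_{-2}-P_0)\big]\\&=(m_1-m_2)(q_++q_-)\,\mathbb ED(V+\epsilon'),\end{aligned}$$
where $\epsilon'$ is an independent sign with mean $(q_+-q_-)/(q_++q_-)\ge0$. By (4), $(m_1-m_2)(y_1/m_1-y_2/m_2)\ge0$. Chebyshev's sum inequality now gives $Q\sum_km_k\le\sum_ky_k$, which is the first inequality in (5).

*Second inequality.* We prove $\mathbb E[S(\beta-\chi(S))]\ge0$ by checking the vertices. Suppose that $u$ of the means are 1 and the rest are 0. For $u=0$ the expectation vanishes by symmetry.

For $u\ge1$, the law of $S$ is that of $B$ conditioned on $u$ specified signs being positive. By Bayes' rule, for $j$ in the support of $B$,
$$\Pr(S=j)=\Pr(B=j)\,2^u\binom{(n+j)/2}{u}\Big/\binom nu .$$
For $j>0$, Pascal's identity then gives $\Pr(S=j)-\Pr(S=-j)=j\Pr(B=j)\,\ell(j)$, where
$$\ell(j)=\frac{2^u}{\binom nu}\cdot\frac1j\sum_{x=(n-j)/2}^{(n+j)/2-1}\binom x{u-1}.$$
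The sequence $x\mapsto\binom x{u-1}$ is convex on the nonnegative integers. The sum runs over a window of length $j$ with fixed center $(n-1)/2$. The average of a convex sequence cannot decrease when such a window is widened, so $\ell$ is nondecreasing.

Define $J>0$ by $\Pr(J=j)=2j^2\Pr(B=j)/n$. This is a probability law because $\mathbb EB^2=n$, and it satisfies $\mathbb E\chi(J)=\beta$. Since $\chi$ is even,
$$\mathbb E[S(\beta-\chi(S))]=\tfrac n2\,\mathbb E\big[\ell(J)(\beta-\chi(J))\big]=-\tfrac n2\operatorname{Cov}\big(\ell(J),\chi(J)\big).$$
This is nonnegative, because $\ell$ is nondecreasing and $\chi$ is nonincreasing on the positive integers.

(c) The likelihood ratio with respect to uniform signs is $\prod_k(1+m\epsilon_k)=1+mS+O(m^2)$. Also $\mathbb E[B\chi(B)]=0$. Hence $\mathbb E\chi(S)\to\alpha$ and $Q=\mathbb E[S\chi(S)]/(nm)\to\beta$. ∎

**Lemma 4.** *Let $X_1,\dots,X_n$ be independent with common mean $\mu\ne0$ and a common type, whose constant is $\gamma$. Let $\bar X$ be their average, and let $s=1-2\chi(\sum_k\operatorname{sgn}X_k)$. Then*
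$$\mathbb E[s\bar X]/\mu\ge\gamma .$$
*For each type and each $\sigma>0$, the infimum of the left side over such variables with variances at most $\sigma^2$ equals $\gamma$.*

*Proof.* Negating all $X_k$ preserves $s$ and the type, so assume $\mu>0$. Put $\epsilon_k=\operatorname{sgn}X_k$, $m_k=\mathbb E\epsilon_k$ and $S=\sum_k\epsilon_k$. Note that
$$\mathbb E[s\bar X]=\mu-\frac2n\sum_k\mathbb E\big[\mathbb E[X_k\mid\epsilon_k]\,\chi(S)\big].\tag{6}$$

*Type W.* For $x>0$ we have $\Pr(X_k\ge x)=\frac c{1+c}\Pr(|X_k|\ge x)$, so $\epsilon_k$ is independent of $|X_k|$. Therefore $\mu=m_k\mathbb E|X_k|$, $m_k>0$, and $\mathbb E[X_k\mid\epsilon_k]=\mu\epsilon_k/m_k$. By (6) and Lemma 3,
$$\mathbb E[s\bar X]/\mu=1-2Q\ge\gamma_W .$$
For sharpness, take $|X_k|$ uniform on $[0,\sigma]$ and $m_k=m\downarrow0$.

*Type U.* Write $X_k=\mu+R_kU_k$ and condition on all the $R_k$. It thus suffices to treat $X_k$ uniform on $[\mu-R_k,\mu+R_k]$. Then $m_k=\min\{1,\mu/R_k\}>0$, and
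$$\mathbb E[X_k\mid\epsilon_k]=\frac\mu2\Big(1+\frac{\epsilon_k}{m_k}\Big).$$
Indeed, if $R_k>\mu$ the two conditional means are $(\mu\pm R_k)/2$, and otherwise $\epsilon_k=m_k=1$. By (6) and Lemma 3,
$$\mathbb E[s\bar X]/\mu=1-\mathbb E\chi(S)-Q\ge\gamma_U .$$
For sharpness, take $R_k=\sigma$ and $\mu\downarrow0$.

*Type S.* Here $m_k\ge0$. The conditional mean $\mathbb E[s\mid X_k]$ equals a constant plus $\epsilon_k\,\mathbb ED(S-\epsilon_k)$. By (4) and $\mathbb E|X_k|\ge\mu$,
$$\operatorname{Cov}(s,X_k)=(\mathbb E|X_k|-\mu m_k)\,\mathbb ED(S-\epsilon_k)\ge0 .$$
Consequently,
$$\mathbb E[s\bar X]/\mu\ge\mathbb Es,\tag{7}$$
and $\mathbb Es\ge\gamma_S$ by Lemma 3(a). Equality holds for $X_k=\sigma/2+\sigma\epsilon_k$ with uniform signs $\epsilon_k$. ∎

### A.3 Proof of Theorem 1

(a) Apply Lemma 4, given the past, to each coordinate with $\partial_if(w_t)\ne0$. This yields
$$\langle\nabla f(w_t),\mathbb E_t[s_t\odot\bar g_t]\rangle\ge\gamma\|\nabla f(w_t)\|^2 .$$
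Lemma 1 with $a=\gamma$ and $e=0$ gives (3), since $\gamma-L\eta/2\ge\gamma/2$. Substituting the stated $\eta$ gives the second bound.

(b) If $\gamma<0$, the sharpness statement of Lemma 4 provides variables with a common mean $\mu>0$ and $\mathbb E[s\bar X]<0$. Apply Lemma 2. ∎

### A.4 Proof of Theorem 2

Put $\rho=1-2p$, so that $1-\rho^2=4p(1-p)$.

(a) Condition on the past, and let $\mu=\nabla f(w_t)$. We have $\mathbb Es_i\ge\rho$ and $\operatorname{Var}s_i\le1-\rho^2$. By the Cauchy–Schwarz and Young inequalities,
$$\begin{aligned}\langle\mu,\mathbb E[s\odot\bar g]\rangle&=\sum_i\mu_i^2\,\mathbb Es_i+\sum_i\mu_i\operatorname{Cov}(s_i,\bar g_i)\\&\ge\rho\|\mu\|^2-\sqrt{1-\rho^2}\,\|\mu\|\frac\sigma{\sqrt n}\\&\ge\Big(\rho-\frac\kappa2\Big)\|\mu\|^2-\frac{(1-\rho^2)\sigma^2}{2\kappa n}.\end{aligned}$$
Since $\rho-\kappa/2-L\eta/2=\kappa/2$, Lemma 1 gives the claim.

(b) We let agent $i$ cast the deciding vote in coordinate $i$, and place all of its noise there. Let $Y$ have variance $\sigma^2$, with $\Pr(Y<0)=p$ and $\Pr(Y=0)=0$. Define
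$$a=\frac{\operatorname{Cov}(Y,\operatorname{sgn}Y)}{n\rho},\qquad r=\Big\lfloor\frac{n-\theta}2\Big\rfloor,\qquad u(x)=Lx-na-\mathbb EY .$$
Both $r$ and $n-1-r$ are at least 1. Write $u^\pm=\max\{\pm u,0\}$. In coordinate $i$:

- agent $i$ reports a fresh copy of $Y$;
- $r$ other agents report $-(1+u^-(w_i))/r$;
- the remaining $n-1-r$ agents report $(1+u^+(w_i))/(n-1-r)$.

Each mean report is a nondecreasing $L$-Lipschitz function of $w_i$. The means are therefore gradients of separable convex $L$-smooth functions $f_k$. Each agent has total variance $\sigma^2$. With $\lambda=L/n$, we have $\partial_if(w)=\lambda w_i-a$, so $f$ is bounded below.

If $Y>0$, the vote is $n-2r\in\{\theta,\theta+1\}$. If $Y<0$, it is $n-2r-2\in[0,\theta)$. Hence $s_i=\operatorname{sgn}Y$, the reversal probability is $p$, and
$$\mathbb E_t[s_{t,i}\bar g_{t,i}]=\rho(\lambda w_{t,i}-a)+\tfrac1n\operatorname{Cov}(Y,\operatorname{sgn}Y)=\rho\lambda w_{t,i}.\tag{8}$$
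Starting from $w_0=0$, we get $\mathbb Ew_t=0$ for all $t$. By Jensen's inequality, $\mathbb E\|\nabla f(w_t)\|^2\ge na^2$.

Finally, let $Y$ take the values $\pm\sigma/\sqrt{1-\rho^2}$. Then $\operatorname{Cov}(Y,\operatorname{sgn}Y)=\sigma\sqrt{1-\rho^2}$, so $na^2=(1-\rho^2)\sigma^2/(\rho^2n)$.

(c) Repeat the proof of Theorem 1(a), using (7) and $\mathbb Es_i\ge\rho$. ∎

**Remark: The Bound (1).** In the construction above, take $Y$ uniform on $[-1,4]$. Then $p=1/5$, $na^2=16/(9n)$, and every gradient component is symmetric and unimodal about its mean. Fix $n$ and $\eta=1$, and let $L$ be small. By (8) and $\mathbb Ew_t=0$,
$$\mathbb Ew_{t+1,i}^2=(1-2\rho\lambda+\lambda^2)\,\mathbb Ew_{t,i}^2+a^2+\sigma^2/n^2 .$$
Thus $\sup_t\mathbb E\|w_t\|^2=O(1/L)$, and the local models $w_t-g_t^k$ admit $M=O(L^{-1/2})$. As $T\to\infty$, expression (1) becomes $O(L)$.

However, the expected squared gradient norm is at least $16/(9n)$ at $w_t$, and at least $(1-\lambda)^2\,16/(9n)$ at the average of the local models. So (1) fails for small $L$. The same argument applies to a bounded $Y$ whose sign is independent of its magnitude. The step that fails in the original proof is the factorization of $\mathbb E_t[s_{t,i}\bar g_{t,i}]$ into a product of expectations.

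### A.5 Proof of Theorem 3

(a) Condition on the past and fix a coordinate $i$ with $\mu_i=\partial_if(w_t)\neq0$. By symmetry, assume $\mu_i>0$. Define
$$\sigma_i^2=\frac1n\sum_k\operatorname{Var}g_{t,i}^k,\qquad \zeta_i^2=\frac1n\sum_k(\partial_if_k(w_t)-\mu_i)^2 ,$$
so that $\sum_i\sigma_i^2\le\sigma^2$ and $\sum_i\zeta_i^2\le\zeta^2$. Let $S$ be the honest vote, and put $\bar m=\mathbb ES/n$.

*The mean vote.* We use a variant of the Gauss-type estimate of Bernstein et al. Suppose an agent's report has mean $\nu\ge\mu_i/2$ and variance $z$. By Khinchin's theorem and Jensen's inequality, its mean sign is
$$\mathbb E\min\{1,\nu/R\}\ge\mathbb E(1+4R^2/\mu_i^2)^{-1/2}\ge(1+12z/\mu_i^2)^{-1/2}.$$
At most a fraction $4\zeta_i^2/\mu_i^2$ of the agents have $\nu<\mu_i/2$. For them, the same lower bound holds after subtracting 2. A second use of Jensen's inequality gives
$$\bar m\ge\phi-8\zeta_i^2/\mu_i^2,\qquad \phi:=\mu_i\big/\sqrt{\mu_i^2+12\sigma_i^2}.\tag{9}$$

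Put $\delta=\varepsilon/8$ and $\tau=\min\{(\theta+b+2\sqrt n)/n,\ 1-2\delta\}$.

*Case $\bar m\ge\tau$.* A reversal requires $S<\theta+b$. If $\tau$ equals the first entry of the minimum, this event has probability at most $1/4$ by Chebyshev's inequality, since $\operatorname{Var}S\le n$. Otherwise, Markov's inequality for $n-S$ bounds its probability by $(1-\bar m)/\varepsilon\le1/4$. So $\mathbb Es_i\ge1/2$.

*Case $\bar m<\tau$.* Suppose first that $8\zeta_i^2/\mu_i^2\le\delta\phi$. Then (9) gives $\phi<\tau/(1-\delta)\le\min\{2\tau,1-\delta\}$. Hence
$$\mu_i^2=\frac{12\sigma_i^2\phi^2}{1-\phi^2}\le\frac{48\,\sigma_i^2\tau^2}{\delta}.$$
If instead $8\zeta_i^2/\mu_i^2>\delta\phi$, then
$$\mu_i^3<\frac8\delta\,\zeta_i^2\sqrt{\mu_i^2+12\sigma_i^2}\le\frac{32}\delta\,\zeta_i^2\max\{\mu_i,\sigma_i\}.$$
In both situations,
$$\mu_i^2\le e_i:=\frac{48}\delta\Big(\sigma_i^2\tau^2+\sigma_i^{2/3}\zeta_i^{4/3}+\zeta_i^2\Big).$$

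*Summing over coordinates.* Every coordinate therefore satisfies $\mu_i^2\,\mathbb Es_i\ge\frac12\mu_i^2-\frac32e_i$. Hölder's inequality gives $\sum_i\sigma_i^{2/3}\zeta_i^{4/3}\le\sigma^{2/3}\zeta^{4/3}$, so $\sum_ie_i=O(\mathcal E/\varepsilon)$.

Let $v$ be the server's direction, $\mu=\nabla f(w_t)$, and $\omega=\sigma/\sqrt n+bM_c/n$. Then $\mathbb E\|v-s\odot\mu\|^2\le\omega^2\le2\mathcal E$. It follows that
$$\langle\mu,\mathbb Ev\rangle\ge\sum_i\mu_i^2\,\mathbb Es_i-\omega\|\mu\|\ge\tfrac14\|\mu\|^2-O(\mathcal E/\varepsilon),\qquad \mathbb E\|v\|^2\le2\|\mu\|^2+4\mathcal E .$$
Lemma 1 with $a=1/4$, $a'=2$ and $L\eta\le1/8$ proves (a).

(b) By Lemma 2, it suffices to find, for the largest of the four terms of $\mathcal E$, admissible scalar reports with $\mathbb Ev<0$ and $\mu^2$ at least a constant times that term. We may assume that the term is positive. The corrupt agents send 0 except in the last construction.

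We use the following criterion twice. Suppose that each report has variance at most $R^2/3$, that $|\mathbb ES|\le\theta/2$, and that $\mu\ge R\theta/(2n)>0$. Chebyshev's inequality gives $\Pr(|S|\ge\theta)\le4n/\theta^2\le1/4$. Since $\mu\ge2R/\sqrt n$,
$$\mathbb Ev=\mu\,\mathbb Es+\operatorname{Cov}(s,\bar X)\le-\frac\mu2+\frac R{\sqrt{3n}}<0 .$$

*First term.* Let all reports be uniform with half-width $R=\sigma$ and mean $\mu=\sigma\theta/(2n)$. Then $\mathbb ES=\theta/2$, and the criterion applies. Since $(\theta+b)^2+n\le5\theta^2$, the value $\mu^2$ is at least $1/20$ of the first term.

*Third term.* Let $\lceil n/2\rceil$ agents report $3\zeta/2$, and let the others report $-\zeta/2$. The heterogeneity is at most $\zeta^2$, and $\mu\ge\zeta/2$. As $|S|\le1<\theta$, we have $v=-\mu$.

*Second term.* Put $x=(\zeta/\sigma)^{2/3}$, so that this term equals $\sigma^2x^2=\zeta^2/x$. If $x<\theta/n$ or $x>1/3$, one of the preceding constructions suffices. Otherwise, set
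$$j=\lfloor nx\rfloor\ge\max\{\theta,nx/2\},\qquad R=\frac\sigma{\sqrt6},\qquad \nu=\frac{Rj}{n-j}.$$
Let $j$ agents report $-\nu$. Let the other reports be uniform with mean $\nu$ and half-width $R$. Then $\mathbb ES=0$. Using $j\le n/3$, the heterogeneity is
$$\frac{4R^2j^3}{n^2(n-j)}\le6R^2x^3=\zeta^2,$$
and $\mu=\nu(n-2j)/n\ge Rj/(2n)$. The criterion applies, and $\mu^2\ge\sigma^2x^2/96$.

*Fourth term.* Let every honest agent report $\mu=bM_c/(2n)$, and let every corrupt agent send $-M_c$. The vote is $n-b\ge\theta$, so $v=\mu-bM_c/n=-\mu$. ∎
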